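# Speed and regret of social learning under heterogeneous preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinite population with finitely many preference types repeatedly chooses between two risky alternatives. Individuals remember only the last round and observe $n$ others. Ertner (2022) asked whether the speed of convergence of a behavioral rule is related to its long-run regret. We determine this relation. A rule has *speed* $s>0$ if, whenever all types prefer the same alternative, the population converges to it and adopts it from a vanishing initial share at least as fast as a homogeneous population with switching rate $s$. We prove that, for every $n$, such a rule has $s\le1$ and a worst-case long-run average regret of at least

$$L(s)=\frac1{2+2\sqrt{1-s}}\quad\text{for } s\le\tfrac34,\qquad L(s)=\frac{\sqrt{1+4s}-1}{\sqrt{1+4s}+1}\quad\text{for } s\ge\tfrac34 .$$

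A rule with two observations attains this bound for every $s\in(0,1]$. Among Ertner's symmetric imitation rules with one observation, it is attained if and only if $s\le1/2$, and then by a unique rule. The dominant rules that minimize short-run regret have no positive speed.

## Zusammenfassung

Eine unendliche Population mit endlich vielen Präferenztypen wählt wiederholt zwischen zwei riskanten Alternativen. Jedes Individuum erinnert sich nur an die letzte Runde und beobachtet $n$ andere. Für jede Geschwindigkeit $s\in(0,1]$, die eine Regel bei übereinstimmenden Präferenzen garantieren soll, bestimmen wir das kleinstmögliche langfristige Bedauern im ungünstigsten Fall. Zwei Beobachtungen genügen, um diese Schranke zu erreichen, und keine größere Stichprobe unterbietet sie.

## 1 Introduction

In this paper we study what fast social learning costs when tastes may differ. We work with the model of Ertner (2022), who introduced preference types into the model of Schlag (1998). We allow any finite number of types and of observations.

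The restaurant example of those papers illustrates the problem. A new restaurant opens next to an established one. In a first town, some diners are happy in either restaurant, while the others can only be pleased by the new one. Everyone might as well move. If satisfied diners rarely switch, however, the first group stays behind, and unlucky visitors of the new restaurant keep following them back. Quick adoption requires satisfied diners to imitate.

In a second town, the diners who are happy in the old restaurant dislike the new one. If they imitate, they try it, are disappointed, and spoil its reputation. It may then lose all its customers, including those who prefer it. While the new restaurant is rarely visited, the old one looks the same in both towns. A rule that is fast in the first town therefore causes a loss in the second.

We show that this conflict determines the exact trade-off. Every rule with speed $s$ has maximum long-run regret at least $L(s)$, where the maximum is taken over populations and initial shares (Proposition 1). The bound needs only two types and holds for every sample size. It rises from $1/4$ as $s\to0$ to $(3-\sqrt5)/2\approx0.382$ at $s=1$. We construct a rule with two observations that attains it for every $s\in(0,1]$, so further observations do not improve the trade-off (Proposition 5). In Ertner's class of rules with one observation, the bound is attained exactly for $s\le1/2$, by a mixture of the Proportional Reviewing Rule and the Reverse Proportional Imitation Rule (Proposition 6). For the upper bounds we prove global convergence under every dominant rule other than the Proportional Observation Rule, provided some type is not indifferent (Proposition 3).

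The closest earlier work is Ertner (2022). For two types, he proves that dominant rules converge to a commonly preferred alternative, without a rate. He computes the rest points of the Proportional Reviewing Rule, reports convergence under opposed preferences from simulations, and minimizes regret from one round to the next. His conclusion raises the question that we answer. Hedlund and Oyarzun (2018) study imitation with types and a comparison signal. They show that either everybody adopts the same action or only part of each type chooses optimally. Ellison and Fudenberg (1993) already find a conflict between speed and long-run efficiency, within a parametric family of rules of thumb in a spatial model. Our bound applies to all rules in the present model. Rules with several observations, and the idea of applying simple rules to them in sequence, are studied for homogeneous populations by Schlag (1999) and Hofbauer and Schlag (2000).

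Sections 2 and 3 contain the model and the definitions, and section 4 the population dynamics. Section 5 proves the lower bound. Sections 6 and 7 treat rest points and convergence. Section 8 identifies the optimal rules and section 9 concludes. Three calculations are in the appendix.

## 2 Model setting

There are two alternatives, $T$ and $B$. A *population* is infinite and consists of types $k=1,\dots,N$ with shares $\lambda_k>0$. Type $k$ has expected payoff $\chi_k\in(0,1)$ from $T$ and $\mu_k\in(0,1)$ from $B$. We put $\Delta_k=\chi_k-\mu_k$ and write $\mathbb E$ for the average over types, so that $\mathbb E\mu=\sum_k\lambda_k\mu_k$. Preferences are *aligned* if all $\Delta_k$ are positive or all are negative.

Payoffs are independent across players and rounds, and equal $1$ (success) or $0$ (failure). Our lower bound continues to hold if general payoffs in $[0,1]$ are admitted, since binary payoffs are a special case. Our upper bounds extend by the randomization trick used in Ertner (2022, section 3.3), which treats a payoff $x$ as a success with probability $x$.

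After each round, every player samples $n$ others independently from the whole population and sees their actions and payoffs, but not their types. A *behavioral rule* maps her own action, her own payoff and this sample to a mixed action. All players use the same rule in all rounds.

The state is $z\in[0,1]^N$, where $z_k$ is the share of type $k$ that plays $T$. The states $\mathbf 0$ and $\mathbf 1$ are the *$B$ corner* and the *$T$ corner*. Inequalities between vectors are componentwise. We define

$$p=\mathbb Ez,\qquad Y_T=\mathbb E[z\chi],\qquad Y_B=\mathbb E[(1-z)\mu],\qquad W=Y_T+Y_B .$$

Thus $W$ is the average payoff. For $0<p<1$, the average payoffs of $T$ players and of $B$ players are $u_T=Y_T/p$ and $u_B=Y_B/(1-p)$.

## 3 Concepts

### 3.1 Behavioral rules

A rule is *imitating* if a player who observes only her own action never switches. Ertner (2022) considers imitating rules with $n=1$ that treat $T$ and $B$ symmetrically. We call these *elementary rules*. A player with payoff $x$ who sees the other action with payoff $y$ switches with probability

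$$F(x,y)=axy+b(1-x)y+cx(1-y)+d(1-x)(1-y),\qquad a,b,c,d\in[0,1].$$

The *switching rate* is $b-c$, and the rule is *dominant* if $b=1$ and $c=0$. The four extreme dominant rules, in their binary-payoff versions, are:

| Rule | $(a,d)$ |
|---|---|
| Proportional Imitation Rule (PIR) | $(0,0)$ |
| Proportional Observation Rule (POR) | $(1,0)$ |
| Proportional Reviewing Rule (PRR) | $(0,1)$ |
| Reverse Proportional Imitation Rule (RPIR) | $(1,1)$ |

Among dominant rules, those with $a=0$ minimize maximum regret to the next round (Ertner 2022, section 8.1).

For $s\in(0,1]$ we single out two rules.

- $F^1_s$ is the dominant rule with $(a,d)=(s,1)$, that is, $F(x,y)=1-x+sxy$. It mixes PRR and RPIR with weights $1-s$ and $s$.
- $F^2_s$ uses two observations. If the first observed player succeeded, adopt her action with probability $s$. If this does not happen, keep your own action after a success, and adopt the action of the second observed player after a failure.

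### 3.2 Regret and speed

The regret in state $z$ is

$$r(z)=\mathbb E[\max(\chi,\mu)]-W=\mathbb E[(1-z)\Delta^++z\Delta^-],$$

where $\Delta^\pm=\max(\pm\Delta,0)$.

**Definition 1.** *The maximum long-run regret $R$ of a rule is the supremum of $\limsup_t r(z^t)$ over all populations and all initial states $z^0=q\mathbf 1$ with $q\in(0,1)$.*

For aligned preferences let $G=|\mathbb E\Delta|$. Suppose that a share $q$ of each type initially plays the preferred alternative, and let $\tau(q)$ be the first round in which at least half of the population plays it.

**Definition 2.** *A rule has speed $s>0$ if, in every population with aligned preferences,*

*(i) the state converges to the preferred corner for every $q\in(0,1)$, and*

*(ii)* $\displaystyle\limsup_{q\to0}\frac{\tau(q)}{\log(1/q)}\le\frac1{\log(1+sG)}$.

The benchmark is a homogeneous population with payoff difference $G$ and switching rate $s$. There the share of the better alternative follows

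$$\ell_{t+1}=\ell_t+sG\,\ell_t(1-\ell_t),\qquad \ell_0=q, \tag{1}$$

and (ii) holds with equality. Speed is thus the switching rate that a rule can guarantee when the types agree on the ranking but have different valuations.

### 3.3 The bound

For $W\in(0,1)$ and $\theta\in[0,1]$ define

$$H(W,\theta)=(1-W)\min\Big\{1,\frac W{1-\theta W}\Big\},\qquad L(s)=\max_{W\in(0,1)}H(W,sW). \tag{2}$$

Appendix A.1 shows that this is the function $L$ given in the abstract. Taking $W=1/2$ gives

$$L(s)\ge\frac1{4-s}\ge\frac14+\frac s{16}. \tag{3}$$

## 4 Population dynamics

Every rule induces dynamics $z^{t+1}=\Phi(z^t)$ with a polynomial map $\Phi$.

### 4.1 Derivatives at a corner

Consider any imitating rule, so that $\Phi(\mathbf 0)=\mathbf 0$. At the $B$ corner the average payoff is $W=\mathbb E\mu$. For $x,y\in\{0,1\}$ we define two quantities. In both, observed $B$ players succeed independently with probability $W$.

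- $e(x)$ is the probability that a $T$ player with payoff $x$ switches when she observes only $B$ players.
- $g(x,y)$ is the sum, over the $n$ positions in the sample, of the probability that a $B$ player with payoff $x$ switches when this position shows $T$ with payoff $y$ and all others show $B$.

We extend $e$ and $g$ to be affine in each argument on $[0,1]$. Then $0\le e\le1$ and $g\ge0$. Both functions depend on the population only through $W$, and they do so continuously. All other events contribute $O(p^2)$ to $\Phi$, so the Jacobian $J$ at $\mathbf 0$ is

$$(Jv)_k=(1-e(\chi_k))\,v_k+\sum_l\lambda_lv_l\,g(\mu_k,\chi_l). \tag{4}$$

We also need a one-sided estimate. In state $z$, the masses of successful and unsuccessful $B$ players are at least $\mathbb E\mu-p$ and $1-\mathbb E\mu-p$. Moreover $1-z_k\ge1-p/\lambda_k$. Counting only the events that define $e$ and $g$ therefore gives a constant $C$ such that

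$$\Phi(z)\ge(1-Cp)Jz\quad\text{for all } z \text{ near } \mathbf 0. \tag{5}$$

Let $\rho$ be the spectral radius of $J$. Since $J$ is nonnegative, the Perron–Frobenius theorem provides nonnegative left and right eigenvectors for $\rho$. Formula (4) also defines $J$ for *extreme* populations, in which some expected payoffs equal $0$ or $1$, as long as $0<\mathbb E\mu<1$. On this larger set, $\rho$ is continuous in the parameters.

### 4.2 Regular rules

We call a rule *regular* if it is a dominant rule other than POR or one of the rules $F_s^2$. In statements about $F^2_s$, the symbols $F$, $a$ and $d$ refer to $F^1_s$.

**Lemma 1.** *Under a regular rule the following hold.*

*(a) If $z\le\tilde z$, then $\Phi(z)\le\Phi(\tilde z)$.*

*(b) At a rest point with $0<p<1$ we have $u_T=u_B=W$ and*

$$(1-z_k)\,p\,F(\mu_k,W)=z_k\,(1-p)\,F(\chi_k,W)\quad\text{for all }k. \tag{6}$$

*(c) In (4) we have $e(x)=g(x,W)=F(x,W)$, and $g$ is nondecreasing in its second argument.*

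*Proof.* Under a dominant rule, $\Phi_k=(1-z_k)\alpha_k+z_k(1-\beta_k)$, where

$$\alpha_k=\sum_l\lambda_lz_lF(\mu_k,\chi_l),\qquad\beta_k=\sum_l\lambda_l(1-z_l)F(\chi_k,\mu_l).$$

Here $\alpha_k$ increases in $z$, $\beta_k$ decreases in $z$, and $\alpha_k+\beta_k\le1$. This gives (a). For $0<p<1$ we have $\alpha_k=pF(\mu_k,u_T)$ and $\beta_k=(1-p)F(\chi_k,u_B)$. Since $F(x,y)-F(y,x)=y-x$, averaging gives

$$\mathbb E\Phi-p=p(1-p)(u_T-u_B)=Y_T-pW,$$

and (b) follows. For (c), note that $e(x)=F(x,W)$ and $g(x,y)=F(x,y)=(1-x)(d+(1-d)y)+axy$.

Now consider $F^2_s$ and let $P$ be the map induced by PRR. Then

$$\Phi_k=sY_T+(1-sW)P_k=P_k+sY_T(1-P_k)-sY_BP_k. \tag{7}$$

This expression is nondecreasing in $P_k$ and $Y_T$ and nonincreasing in $Y_B$, which gives (a). Averaging gives $\mathbb E\Phi-p=(1+s-sW)(Y_T-pW)$, so $u_T=u_B=W$ at a rest point with $0<p<1$. There, a player with payoff $x$ switches with probability $sW+(1-sW)(1-x)=F(x,W)$ times the share of the other action. This proves (b). Finally, $e(x)=sW+(1-sW)(1-x)$ and $g(x,y)=sy+(1-sW)(1-x)$, which gives (c). $\square$

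For a regular rule and $W\in(0,1)$ we put

$$\theta(W)=\frac{F(1,W)}{F(0,W)}=\frac{aW}{d+(1-d)W}\in[0,1),\qquad\Omega(W)=\frac1{1-\theta(W)}\ge1. \tag{8}$$

As a function of $x$, $F(x,W)$ is a positive multiple of $\Omega(W)-x$. For $F^1_s$ and $F^2_s$ we have $\theta(W)=sW$.

## 5 Non-existence of fast rules with low regret

Throughout this section we fix a rule with speed $s$ and any sample size. We make no other assumption on the rule. We first translate speed into conditions on $\rho$.

**Lemma 2.** *The rule is imitating. For every population with $0<\mathbb E\mu<1$, extreme or not,*

*(a) if all $\Delta_k\ge0$, then $\rho\ge1+s\,\mathbb E\Delta$;*

*(b) if all $\Delta_k\le0$, then $\rho\le1$.*

*Proof.* A homogeneous population that prefers $B$ converges to $\mathbf 0$, so $\Phi(\mathbf 0)=\mathbf 0$ by continuity. Every pattern of payoffs has positive probability there. Hence a $B$ player who observes only $B$ never switches. The same argument applies to $T$.

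By continuity of $\rho$, it suffices to prove (a) and (b) for aligned populations that are not extreme.

(a) Take $\rho'>\max(\rho,1)$. In a suitable norm, $\|\Phi(z)\|\le\rho'\|z\|$ on a ball around $\mathbf 0$ on which $p<1/2$. Hence $\tau(q)\ge\log(1/q)/\log\rho'-O(1)$. Definition 2(ii) gives $\rho'\ge1+sG$. Since $sG>0$, it follows that $\rho\ge1+sG$.

(b) The trajectory from $\frac12\mathbf 1$ converges to $\mathbf 0$. All its coordinates stay positive, because $\Phi_k(z)\ge z_kp^n$ for an imitating rule. Suppose that $\rho>1$ and let $\nu\ge0$ be a left eigenvector for $\rho$. By (5), the positive sequence $\nu\cdot z^t$ is eventually nondecreasing. This contradicts $z^t\to\mathbf 0$. $\square$

Now fix $W\in(0,1)$. This fixes $e$ and $g$ for all populations with $\mathbb E\mu=W$. For a single type with $(\chi,\mu)=(u,W)$ we have $\rho=1-e(u)+g(W,u)$, which is affine in $u$. By Lemma 2 it equals $1+\sigma(u-W)$ for some $\sigma\ge s>0$.

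For any population with $\mathbb E\mu=W$, let $v\ge0$ satisfy $Jv=\rho v$ and $\mathbb Ev=1$, and put $u=\mathbb E[v\chi]$. Averaging (4) over $k$ gives

$$\rho=1-e(u)+g(W,u)=1+\sigma(u-W). \tag{9}$$

The next lemma uses the first town of the introduction.

**Lemma 3.** *For every $W\in(0,1)$ we have $g(1,W)=e(1)\ge sW$.*

*Proof.* Let type 1 have share $W$ and $(\chi_1,\mu_1)=(1,1)$. Let type 2 have share $1-W$ and $(\chi_2,\mu_2)=(\delta,0)$, where $0\le\delta<W$. Put $S=Wv_1\in[0,1]$. Then $u=S+\delta(1-S)$, and the first row of $Jv=\rho v$ reads

$$S\,(\rho-1+e(1))=W\,g(1,u). \tag{10}$$

If $\delta=0$, then $\rho=1$ by Lemma 2, and $S=u=W$ by (9). So (10) gives $e(1)=g(1,W)$.

If $\delta>0$, then $\rho-1\ge s(1-W)\delta$ by Lemma 2. By (9) we have $u>W$, and therefore $S>W-\delta$. The function $g(1,\cdot)$ is affine with $g(1,0)\ge0$, so $Wg(1,u)\le u\,g(1,W)=u\,e(1)$. Inserting this into (10) gives

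$$S(\rho-1)\le e(1)(u-S)=e(1)\,\delta\,(1-S).$$

Hence $(W-\delta)\,s\,(1-W)\le e(1)(1-W+\delta)$. Letting $\delta\to0$ proves the claim. $\square$

We turn to the second town.

**Lemma 4.** *If $W\in(0,1)$ and $\theta\in[0,1]$ satisfy $\theta\,e(0)\le g(1,W)$, then $R\ge H(W,\theta)$.*

*Proof.* Let type 1 have share $W$ and $(\chi_1,\mu_1)=(0,1)$. Let type 2 have share $1-W$ and $(\chi_2,\mu_2)=(\xi,0)$, where $\xi\in[0,1]$. With $S=Wv_1$ we now have $u=\xi(1-S)$ and

$$S\,(\rho-1+e(0))=W\,g(1,u).$$

Suppose that $\rho=1$. Then $u=W$ by (9), so $Se(0)=Wg(1,W)$. This quantity is positive by Lemma 3. Hence $e(0)>0$ and $S\ge\theta W$, which gives

$$\xi=\frac W{1-S}\ge\frac W{1-\theta W}.$$

At $\xi=0$, (9) gives $\rho<1$. By continuity, $\rho<1$ for every $\xi<\min\{1,W/(1-\theta W)\}$.

Fix such a $\xi$ and move the four expected payoffs slightly into $(0,1)$. We still have $\rho<1$, so the $B$ corner is locally asymptotically stable and attracts $q\mathbf 1$ for small $q$. The regret at this corner is arbitrarily close to $(1-W)\xi$. Taking the supremum over $\xi$ proves the claim. $\square$

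**Proposition 1.** *If a rule with any finite sample size has speed $s$, then $s\le1$ and $R\ge L(s)$.*

*Proof.* By Lemma 3, $sW\le e(1)\le1$ for all $W\in(0,1)$, so $s\le1$. Since $e(0)\le1$, Lemma 3 also shows that $\theta=sW$ satisfies the condition of Lemma 4. Maximizing over $W$ gives $R\ge L(s)$. $\square$

The proof used only populations with at most two types. By (3), a rule with $R\le1/4+\varepsilon$ cannot have a speed above $16\varepsilon$.

## 6 Stationarity

To attain the bound we need to know where regular rules lead. In this section we fix a regular rule and a population in which not all $\Delta_k$ are zero.

For $p\in[0,1]$ and $\omega\ge1$ define $D_k=\omega-(1-p)\chi_k-p\mu_k>0$ and

$$z_k(p,\omega)=\frac{p(\omega-\mu_k)}{D_k}=p+p(1-p)\frac{\Delta_k}{D_k},\qquad h(p,\omega)=\mathbb E\Big[\frac\Delta D\Big]. \tag{11}$$

By (6) and (8), a rest point with $0<p<1$ equals $z(p,\omega)$ for $\omega=\Omega(W)$. The identity $\mathbb Ez=p$ then gives $h(p,\omega)=0$.

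We borrow the following term from Hofbauer and Sigmund (1998).

**Definition 3.** *The saturated states are the rest points with $0<p<1$, the $B$ corner if $h(0,\Omega(\mathbb E\mu))\le0$, and the $T$ corner if $h(1,\Omega(\mathbb E\chi))\ge0$.*

We have $\partial h/\partial p=-\mathbb E[\Delta^2/D^2]<0$. Let $p(\omega)$ equal $0$ if $h(0,\omega)\le0$, equal $1$ if $h(1,\omega)\ge0$, and be the unique root of $h(\cdot,\omega)$ otherwise. Let $w(\omega)$ be the average payoff in the state $z(p(\omega),\omega)$. Every saturated state $z$ with average payoff $W$ then satisfies

$$z=z(p(\omega),\omega)\quad\text{and}\quad W=w(\omega),\qquad\text{where }\omega=\Omega(W). \tag{12}$$

**Lemma 5.** *The function $w(\omega)\,\omega/(\omega-1)$ is strictly decreasing on $(1,\infty)$.*

The proof is in appendix A.2.

**Proposition 2.** *Under a regular rule there is at most one saturated state, provided not all $\Delta_k$ are zero.*

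*Proof.* Take two saturated states with average payoffs $W_1\le W_2$ and put $\omega_i=\Omega(W_i)$. By (8), $\omega_1\le\omega_2$. If equality holds, the states coincide by (12).

Otherwise $a>0$ and $1<\omega_1<\omega_2$. By (8) and (12),

$$w(\omega_i)\frac{\omega_i}{\omega_i-1}=\frac{W_i}{\theta(W_i)}=\frac{d+(1-d)W_i}a .$$

The right side is at least as large for $i=2$ as for $i=1$. This contradicts Lemma 5. $\square$

## 7 Convergence and stability

### 7.1 Arbitrary preferences

We use the standard method of enclosing a trajectory of a monotone map between an increasing and a decreasing one (see Hirsch and Smith 2005).

**Proposition 3.** *Suppose that the rule is regular and not all $\Delta_k$ are zero. Then there is exactly one saturated state, and every trajectory that starts in $(0,1)^N$ converges to it. Under aligned preferences it is the preferred corner.*

*Proof.* Suppose that the $B$ corner is not saturated. Put $W=\mathbb E\mu$, $\omega=\Omega(W)$ and

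$$v_k=\frac{F(\mu_k,W)}{F(\chi_k,W)}=\frac{\omega-\mu_k}{\omega-\chi_k}>0.$$

Then $m:=\mathbb Ev=1+h(0,\omega)>1$. For $u=\mathbb E[v\chi]/m$ we have $m(\omega-u)=\omega-W$, so $u>W$. By (4) and Lemma 1(c),

$$(Jv)_k-v_k=m\,g(\mu_k,u)-F(\mu_k,W)\ge(m-1)F(\mu_k,W)>0.$$

Hence $\Phi(\delta v)\ge\delta v$ for all small $\delta>0$. Given $z^0\in(0,1)^N$, choose $\delta$ so small that also $\delta v\le z^0$. By Lemma 1(a), the trajectory from $\delta v$ stays below $z^t$ and increases to a rest point $z^-\ne\mathbf 0$.

By symmetry, if the $T$ corner is not saturated, some trajectory stays above $z^t$ and decreases to a rest point $z^+\ne\mathbf 1$.

If neither corner is saturated, then $z^-\le z^+$, so neither of these states is a corner. Both are saturated, and they coincide by Proposition 2. Thus $z^t$ converges to them.

If the $B$ corner is saturated, then no other state is. So $z^+$ exists and must equal $\mathbf 0$, and $z^t\to\mathbf 0$. The case of the $T$ corner is symmetric.

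Under aligned preferences $h$ has a constant strict sign, so only the preferred corner is saturated. $\square$

### 7.2 Speed under aligned preferences

**Lemma 6.** *A regular rule has speed $s$ if, for every population in which all $\Delta_k>0$, there is a vector $v$ with positive coordinates and $Jv\ge(1+sG)v$.*

*Proof.* Condition (i) of Definition 2 holds by Proposition 3. For (ii) we may assume by symmetry that $T$ is preferred.

Fix $\rho'\in(1,1+sG)$. Choose $\delta_0>0$ such that $\delta_0v\in(0,1)^N$ and $\Phi(\delta v)\ge\rho'\delta v$ for $0<\delta\le\delta_0$. Since $q\mathbf 1\ge qv/\max_kv_k$, monotonicity shows that the trajectory from $q\mathbf 1$ is at least $\delta_0v$ after $\log(1/q)/\log\rho'+O(1)$ rounds. The trajectory from $\delta_0v$ reaches $p\ge1/2$ in a finite number of rounds, and this number does not depend on $q$. By monotonicity again, $\tau(q)\le\log(1/q)/\log\rho'+O(1)$. Now let $\rho'\to1+sG$. $\square$

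## 8 Optimal rules

### 8.1 Regret at the convergence point

**Proposition 4.** *Under a regular rule, the regret in a saturated state with average payoff $W$ is at most $H(W,\theta(W))$.*

*Proof.* Write $\theta=\theta(W)$ and $\omega=\Omega(W)$. Let $\mathbb E_B$ and $\mathbb E_T$ denote averages over the $B$ players and over the $T$ players. Then

$$r(z)=(1-p)\,\mathbb E_B\Delta^++p\,\mathbb E_T\Delta^-,$$

where a term with weight zero is omitted. By symmetry it suffices to show that $\mathbb E_B\Delta^+\le H(W,\theta)$ when $p<1$.

By (11), type $k$ has weight $\lambda_k(\omega-\chi_k)/D_k$ among the $B$ players. Lemma 1(b) and Definition 3 give

$$\mathbb E_B\mu=W,\qquad\mathbb E_B\Big[\frac\Delta{\omega-\chi}\Big]=h(p,\omega)\le0. \tag{13}$$

Put $y_k=\Delta_k^+/(1-\mu_k)\in[0,1)$ and $\psi(y)=\omega y/(\omega-y)$. We claim that

$$\frac{\omega\Delta_k}{\omega-\chi_k}\ge(1-\mu_k)\psi(y_k)-\mu_k. \tag{14}$$

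If $\Delta_k>0$, then $\chi_k=\mu_k+(1-\mu_k)y_k\ge y_k$, so the left side is at least $(1-\mu_k)\psi(y_k)$. If $\Delta_k\le0$, then $y_k=0$ and (14) reduces to $\omega\chi_k\ge\mu_k\chi_k$. This proves the claim.

Averaging (14) and using (13) gives $\mathbb E_B[(1-\mu)\psi(y)]\le W$. Reweight the $B$ players by $(1-\mu_k)/(1-W)$. The mean of $y$ under these weights is $\bar y=\mathbb E_B\Delta^+/(1-W)$. As $\psi$ is convex, Jensen's inequality gives $(1-W)\psi(\bar y)\le W$. Since $1/\omega=1-\theta$, this is equivalent to $\bar y\le W/(1-\theta W)$. Together with $\bar y\le1$, this is the required bound. $\square$

**Corollary 1.** *The dominant rules with $a=0$, including PIR and PRR, have no positive speed.*

*Proof.* For these rules $\theta(W)=0$. Propositions 3 and 4 give $R\le\max_WW(1-W)=1/4$. By (3) and Proposition 1, this excludes every speed $s>0$. $\square$

So for the rules that are optimal in the short run, the convergence result of Ertner (2022, Proposition 5) cannot be strengthened to a rate proportional to the gain $G$.

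### 8.2 Two or more observations

**Proposition 5.** *For every $s\in(0,1]$, the rule $F^2_s$ has speed $s$ and $R=L(s)$. Hence, for every sample size $n\ge2$, the least maximum long-run regret among rules with speed $s$ is $L(s)$.*

*Proof.* Suppose that all $\Delta_k>0$. In the state $\ell\mathbf 1$ we have $P_k=\ell+\ell(1-\ell)\Delta_k\ge\ell$. Hence (7) gives

$$\Phi_k(\ell\mathbf 1)\ge\ell+s(Y_T-\ell W)=\ell+sG\,\ell(1-\ell).$$

By Lemma 1(a) and induction, the trajectory from $q\mathbf 1$ satisfies

$$z^t_k\ge\ell_t\quad\text{for all }k\text{ and }t, \tag{15}$$

with $\ell_t$ as in (1). The case in which $B$ is preferred is symmetric. So the rule has speed $s$, and $R\ge L(s)$ by Proposition 1.

Now take any population. If all $\Delta_k$ vanish, regret is zero. Otherwise, by Propositions 3 and 4, regret converges to a value of at most $H(W,sW)\le L(s)$. For $n>2$ the remaining observations are ignored. $\square$

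Inequality (15) is much stronger than Definition 2, since it applies to every type, every round and every initial share. For $n\ge2$, the least regret is therefore $L(s)$ also when this stronger notion of speed is required.

For comparison, POR has speed $1$: from $q\mathbf 1$, every type follows (1) with $s=1$. However, Lemma 4 applies to POR with $\theta=1$ and $W=1/2$ and gives $R\ge1/2$. The rule $F^2_1$ is at least as fast and has $R\approx0.382$.

### 8.3 One observation

**Proposition 6.** *Let $s\in(0,1]$. An elementary rule with speed $s$ and $R=L(s)$ exists if and only if $s\le1/2$. In that case $F^1_s$ is the only such elementary rule.*

*Proof.* We first show that such a rule must be $F^1_s$. For an elementary rule, $e(x)=F(x,W)$ and $g=F$. Let $W^*$ be the maximizer in (2), and suppose that $F(1,W^*)>sW^*F(0,W^*)$. Then some $\theta\in(sW^*,1]$ satisfies the condition of Lemma 4 for all $W$ near $W^*$. By appendix A.1 there are two cases.

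- If $s<3/4$, then $W^*/(1-sW^{*2})<1$, so $H(W^*,\theta)>L(s)$.
- If $s\ge3/4$, then $W^*/(1-sW^{*2})=1$. For $W$ slightly below $W^*$ we get $H(W,\theta)=1-W>L(s)$.

Both cases contradict $R=L(s)$. Together with Lemma 3 we conclude that

$$sW^*\le F(1,W^*)\le sW^*F(0,W^*)\le sW^*.$$

So $F(0,W^*)=1$, which forces $b=d=1$. The affine function $F(1,W)-sW$ is nonnegative on $(0,1)$ by Lemma 3 and vanishes at $W^*$. It therefore vanishes identically, so $c=0$ and $a=s$.

By Propositions 3 and 4, $F^1_s$ has $R\le L(s)$. In view of Proposition 1, it remains to show that $F^1_s$ has speed $s$ if and only if $s\le1/2$.

Take a population, possibly extreme, with all $\Delta_k\ge0$ and $W=\mathbb E\mu\in(0,1)$. Put $\gamma=s\,\mathbb E\Delta$, $\kappa=1-sW$ and

$$v_k=\frac{1-\mu_k+s\mu_k(W+\gamma)}{1+\gamma-\kappa\chi_k}>0. \tag{16}$$

Multiplying by the denominator and averaging gives

$$\kappa\,(\mathbb E[\chi v]-W-\gamma)=(1+\gamma)(\mathbb Ev-1).$$

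By (4), $(Jv)_k=\kappa\chi_kv_k+(1-\mu_k)\mathbb Ev+s\mu_k\mathbb E[\chi v]$. Combining these identities yields

$$(Jv)_k-(1+\gamma)v_k=(\mathbb Ev-1)\Big[1-\mu_k+\frac{s\mu_k(1+\gamma)}\kappa\Big], \tag{17}$$

where the bracket is positive.

For $s\le1/2$, appendix A.3 shows that always $\mathbb Ev\ge1$. The rule then has speed $s$ by (17) and Lemma 6.

For $s>1/2$, appendix A.3 gives a population with $\mathbb Ev<1$. Then $(Jv)_k<(1+\gamma)v_k$ for all $k$, so $\rho\le\max_k(Jv)_k/v_k<1+\gamma$. By Lemma 2(a), the rule does not have speed $s$. $\square$

## 9 Conclusion

We have determined how much long-run regret a rule must risk in order to learn at speed $s$ when all types agree. With two alternatives and at least two observations, the answer is $L(s)$. Speed requires successful players to imitate, and their imitation can drive out an alternative that other types need. Larger samples do not remove this conflict. It already arises while an alternative is so rare that it hardly ever appears twice in one sample.

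Three questions remain open. With one observation and $s>1/2$, we have shown that no elementary rule attains $L(s)$, but we have not found the best attainable value. Our lower bound lets the initial share be small, and the trade-off may differ if the population always starts evenly split. Finally, our convergence proof uses the order structure of the case of two alternatives, so more alternatives will require another method.

## A Appendix

### A.1 Derivation of the closed form of $L$

Let $f(W)=W(1-W)/(1-sW^2)$, and let $W_2=2/(1+\sqrt{1+4s})$ be the positive root of $W=1-sW^2$. Then $H(W,sW)$ equals $f(W)$ for $W\le W_2$ and equals $1-W$ for $W\ge W_2$.

The derivative of $f$ has the sign of $1-2W+sW^2$. So $f$ increases up to $W_1=1/(1+\sqrt{1-s})$ and decreases on $(W_1,1)$. The maximizer in (2) is therefore $W^*=\min(W_1,W_2)$.

As $s$ grows, $W_1$ increases and $W_2$ decreases, and both equal $2/3$ at $s=3/4$. For $s<3/4$ we thus have $W^*=W_1<W_2$. Using $1-sW_1^2=2(1-W_1)$ gives $L(s)=W_1/2$. For $s\ge3/4$ we have $W^*=W_2$ and $L(s)=1-W_2$. These are the two expressions in the abstract.

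### A.2 Proof of Lemma 5

The function $p(\omega)$ is continuous, because $h$ is continuous and strictly decreasing in $p$. The functions $h(0,\cdot)$ and $h(1,\cdot)$ are rational. If one of them vanishes identically, then $p(\omega)$ is constant at $0$ or $1$. Otherwise their finitely many zeros divide $(1,\infty)$ into intervals on which $p(\omega)$ is identically $0$, identically $1$, or interior and smooth.

On intervals of the first two kinds $w$ is constant, and the claim is clear. On intervals of the third kind, logarithmic differentiation shows that it suffices to prove

$$\omega(\omega-1)\,w'(\omega)<w(\omega). \tag{18}$$

Put $\zeta_k=\Delta_k/D_k$, so that $\mathbb E\zeta=0$. Let $U_k=\mu_k+z_k(p,\omega)\Delta_k\in(0,1)$ be the payoff of type $k$, so that $w=\mathbb EU$. From (11) we obtain $\omega-U_k=(\omega-\chi_k)(\omega-\mu_k)/D_k$ and

$$\frac{\partial U_k}{\partial p}=\zeta_k(\omega-U_k),\qquad\frac{\partial U_k}{\partial\omega}=-p(1-p)\zeta_k^2\le0,\qquad p'(\omega)=-\frac{\mathbb E[\zeta/D]}{\mathbb E[\zeta^2]}.$$

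Since $\mathbb E\zeta=0$, it follows that

$$w'(\omega)\le\frac{\mathbb E[\zeta U]\;\mathbb E[\zeta/D]}{\mathbb E[\zeta^2]}.$$

Define

$$\eta_k=\frac{\omega(\omega-1)}{D_k}-(\omega-1)=(\omega-1)\frac{(1-p)\chi_k+p\mu_k}{D_k}.$$

As $\omega-1<D_k<\omega$, we have $\eta_k\in(0,1)$. Using $\mathbb E\zeta=0$ and the Cauchy–Schwarz inequality,

$$\omega(\omega-1)\,w'(\omega)\le\frac{\mathbb E[\zeta U]\,\mathbb E[\zeta\eta]}{\mathbb E[\zeta^2]}\le\sqrt{\mathbb E[U^2]\,\mathbb E[\eta^2]}<\sqrt{w\,\mathbb E\eta}.$$

It remains to show that $\mathbb E\eta\le w$. By (11),

$$U_k=\frac{p(\omega-\mu_k)\chi_k+(1-p)(\omega-\chi_k)\mu_k}{D_k}\ge(\omega-1)\frac{p\chi_k+(1-p)\mu_k}{D_k}=\eta_k+(\omega-1)(2p-1)\zeta_k.$$

Averaging gives $w\ge\mathbb E\eta$, which proves (18). $\square$

### A.3 Calculations for the proof of Proposition 6

Let $\varphi(x)=(1-sx)/(1+\gamma-\kappa x)$. Substituting $\mu_k=\chi_k-\Delta_k$ into (16) gives

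$$v_k=1-\gamma\,\varphi(\chi_k)+\frac{(\kappa-s\gamma)\Delta_k}{1+\gamma-\kappa\chi_k}. \tag{19}$$

*The case $s\le1/2$.* Put $G=\mathbb E\Delta$ and $X=\mathbb E\chi=W+G\le1$. Then

$$\kappa-s\gamma=1-s(W+sG)\ge1-s\ge s.$$

Hence $\kappa\ge s(1+\gamma)$, and

$$\varphi(x)=\frac s\kappa+\frac{1-s(1+\gamma)/\kappa}{1+\gamma-\kappa x}$$

is convex on $[0,1]$. Since $1+\gamma-\kappa=sX$, we obtain

$$\mathbb E\varphi(\chi)\le(1-X)\varphi(0)+X\varphi(1)=\frac{1-X}{1+\gamma}+\frac{1-s}s.$$

The last denominator in (19) is at most $1+\gamma$. Therefore

$$\mathbb Ev-1\ge G\Big[\frac{\kappa-s\gamma-s(1-X)}{1+\gamma}-(1-s)\Big]=0,$$

because $\kappa-s\gamma-s(1-X)=(1-s)(1+\gamma)$.

*The case $s>1/2$.* Let type 1 have share $1-\lambda$ and $\chi_1=\mu_1=1/(2s)<1$. Let type 2 have share $\lambda$ and $(\chi_2,\mu_2)=(\delta,0)$. Then $\gamma=s\lambda\delta$, $v_1=1-\gamma\varphi(\chi_1)$ and $v_2=1/(1+\gamma-\kappa\delta)$. As $\lambda\to0$ we have $\kappa\to1/2$ and

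$$\frac{\mathbb Ev-1}\lambda\;\longrightarrow\;\frac\delta2\Big[\frac1{1-\delta/2}-\frac{4s^2}{4s-1}\Big].$$

Since $(2s-1)^2>0$, we have $4s^2/(4s-1)>1$. The limit is thus negative for small $\delta>0$. For such a $\delta$ and small $\lambda$ we obtain $\mathbb Ev<1$.
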